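\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lau}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Minimum Dither Bandwidth for Exact Derivative Estimation in Directional Inflection Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order Newton-based extremum seeking maximizes the slope of a static map along one of its $p$ input axes. Adding a function of the other inputs leaves the slope unchanged, but it can destabilize the averaged loop. A periodic multisine dither is called exact here if linear demodulation recovers the gradient and Hessian of the slope on every smooth map with quadratic slope, whatever function has been added. For $p\ge3$, the smallest possible highest harmonic of an exact dither is shown to be $\lceil p(p+3)/4\rceil$. The existing conditions for periodic probing force a harmonic of order at least $p^3$ and do not ensure exactness. Nonlinear processing of one period of the output cannot reduce the leading term $p^2/4$, even for quartic maps. For the $n$th derivative along an axis, the minimum is asymptotic to $(n+1)p^2/8$ as $p$ grows. The exact dithers with one sine wave per input are classified. With exact signals and sufficiently slow adaptation, the loop is locally exponentially stable over a range of amplitudes that depends on the map only through its slope.
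\end{abstract}

\section{Introduction}

Extremum seeking (ES) has been used since the 1920s to optimize systems without a model \cite{Leblanc}, and its modern theory starts from the stability proof in \cite{KW}. A periodic dither is added to the input, and derivatives of the unknown map are read from the harmonics of the output. With many inputs, these harmonics compete for room in the spectrum. If the dither contains the $W$th harmonic and the actuators admit frequencies up to $\Omega$, then the averaging period is at least $2\pi W/\Omega$.

Multivariable Newton-based ES \cite{GKN} estimates a gradient and a Hessian. Mills and Krsti\'c \cite{MK} maximize a derivative of a scalar map instead of the map itself. Ghaffari and Oliveira \cite{GO} combine the two ideas in second-order Newton-based ES (SONES). It locates a directional inflection point of a map $h$ with $p$ inputs, that is, a maximum of the slope $G=\partial h/\partial\theta_m$. Their probing frequencies obey a long list of nonresonance conditions, which separate all derivatives of order two and three. The list makes all sums of three distinct frequencies different, so it forces $W\ge\frac13\binom p3$.

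James-Kavanaugh et al. \cite{JMWN} later showed that all derivatives up to a given order can be demodulated if and only if the corresponding monomials in the dither are linearly independent. They supply admissible incommensurate frequencies, which have no common period. For a periodic dither, independence of the cubic monomials requires $6W+1\ge\binom{p+2}{3}$, again a cubic growth. Akhavan, Louati and Tsybakov \cite{ALT} optimize a partial derivative by random queries and find the optimal rate in the number of queries. Their inputs have no bandwidth constraint.

This paper considers a question raised by the directional nature of SONES. The maps $h$ and $h+\varphi$ have the same slope whenever $\varphi$ does not depend on $\theta_m$, so they pose the same optimization problem. Can the estimator be made equally indifferent to $\varphi$, and how many harmonics does this take? The question does not appear to have been studied, although it affects stability. Section~\ref{sec:ex} gives a term $\varphi$ that destabilizes the averaged loop in the example of \cite{GO}, at the amplitude used there.

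The answer is given for the usual benchmark of a quadratic objective, which here means a quadratic slope. For $p\ge3$, the smallest $W$ that permits exact linear demodulation for every smooth $\varphi$ is $\lceil p(p+3)/4\rceil$. Thus complete rejection of $\varphi$ is compatible with a reduction from cubic to quadratic bandwidth. The optimal dither visits each value of the other inputs twice, at two values of $\theta_m$. The same method gives the minimum for first-order Newton-based ES on quadratic maps, and the leading term for derivatives of every order.

Several ingredients are classical. Sidon sets have long been used against intermodulation \cite{Babcock}, and residue classes of harmonics are used to separate nonlinear distortions in system identification \cite{PS}. Demodulators are obtained from dual bases, as in \cite{JMWN}. The lower bounds use L\"uroth's theorem and an inequality of Castelnuovo. The upper bounds need curves of least degree that lie on no quadric. For general rational curves this is part of the maximal rank theorem \cite{Hirschowitz,BE,Larson}. Polynomial and trigonometric curves are special, since they meet the hyperplane at infinity in only one or two points, so a direct proof is included.

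Section~\ref{sec:est} states the problem and determines the minimum bandwidth. Section~\ref{sec:loop} analyzes the closed loop. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. Appendix~\ref{app:tones} classifies the sinusoidal dithers, and Appendix~\ref{app:curves} constructs the curves.

\section{Exact Directional Derivatives of Static Map}\label{sec:est}

\subsection{Problem statement and main results}

Consider a static map $y=h(\theta)$ with $\theta\in\R^p$ and $p\ge2$. Number the inputs so that $m=1$, and write $\theta=(\theta_1,\theta')$. For an integer $n\ge0$, the objective and its derivatives are
\begin{equation}
G=\frac{\partial^n h}{\partial\theta_1^n},\qquad H=\nabla G,\qquad T=\nabla^2G .
\end{equation}
SONES is the case $n=1$, where $H$ and $T$ are the quantities $H_m$ and $T_m$ of \cite{GO}. First-order Newton-based ES is the case $n=0$. A \emph{quadratic} is a polynomial of degree at most two, and $\mathcal Q_n$ is the class of $\mathcal C^\infty$ maps whose objective $G$ is a quadratic. In particular, $\mathcal Q_1$ consists of the cubic polynomials plus arbitrary smooth functions $\varphi(\theta')$.

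Time is scaled so that the period is $2\pi$, and $\av{\cdot}$ is the mean over a period. A \emph{dither} is a vector
\begin{equation}
S(t)=\big(x(t),s(t)\big),\qquad s=(s_2,\dots,s_p),
\end{equation}
of real trigonometric polynomials. Its \emph{bandwidth} $W$ is the highest harmonic present.

\begin{definition}
A dither is \emph{$n$-exact} if there are an integrable periodic vector $N(t)$ and an integrable periodic symmetric matrix $P(t)$ such that
\begin{equation}\label{eq:exact}
\av{N\,h(\theta+S)}=H(\theta),\qquad \av{P\,h(\theta+S)}=T(\theta)
\end{equation}
for all $h\in\mathcal Q_n$ and all $\theta$. The least bandwidth of an $n$-exact dither is denoted by $W_n(p)$.
\end{definition}

Since $\mathcal Q_n$ is invariant under translations, it suffices to check \eqref{eq:exact} at $\theta=0$. Neither the amplitude nor the mean of the dither matters. If $(S,N,P)$ satisfies \eqref{eq:exact}, so do $(aS,a^{-n-1}N,a^{-n-2}P)$ for $a>0$ and $(S+c,N-Pc,P)$ for constant $c$. For $n=1$, signals that work on cubic maps but violate \eqref{eq:exact} respond to some $\varphi(\theta')$. Scaling this $\varphi$ makes their error arbitrarily large without changing $G$.

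\begin{theorem}\label{thm:main}
For second-order Newton-based ES, $W_1(2)=2$ and
\begin{equation}\label{eq:W1}
W_1(p)=\Big\lceil\frac{p(p+3)}4\Big\rceil,\qquad p\ge3 .
\end{equation}
For all $p\ge2$, one has $W_0(p)=\lceil p(p+3)/8\rceil$ and, for all $n\ge0$,
\begin{equation}\label{eq:Wn}
\frac{(p-1)(p+2)}8\le \frac{W_n(p)}{n+1}\le\Big\lceil\frac{p(p+3)}8\Big\rceil .
\end{equation}
The upper bounds are achieved with demodulators that are trigonometric polynomials.
\end{theorem}

The leading term in \eqref{eq:W1} does not depend on linear demodulation, or on allowing all smooth $\varphi$.

\begin{theorem}\label{thm:any}
Let $p\ge3$, and let $S$ have bandwidth $W<(p-1)(p+2)/4$. Then there is a real polynomial $g$ of degree at most four such that $g(S(t))\equiv0$ and $\partial g/\partial\theta_1$ is a nonconstant quadratic.
\end{theorem}

At the operating point $\theta=0$, the maps $h$ and $h+g$ produce the same output and have different pairs $(H,T)$. No processing of that output can tell them apart.

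\subsection{Lower bounds}

A curve \emph{lies on no quadric} if no nonzero quadratic vanishes identically on it. The quadratics in $p$ variables form a space of dimension $\binom{p+2}2$. Denote by
\begin{equation}
d_p=\lceil p(p+3)/4\rceil
\end{equation}
the least integer $d$ with $2d+1\ge\binom{p+2}2$.

Put $z=e^{it}$ and let $\Lau_W$ be the complex span of $z^{-W},\dots,z^W$. The components of the dither are then elements of $\Lau_W\subset\C(z)$. Let
\begin{equation}
\F=\C(s_2,\dots,s_p),\qquad k=[\C(z):\F].
\end{equation}
The degree $k$ is the number of times the complexified curve $s$ is traversed. The first lemma shows that a demodulator that rejects smooth functions of $s$ also rejects rational ones.

\begin{lemma}\label{lem:nec}
Let $S$ be $n$-exact, and let $Q$ be a complex quadratic with
\begin{equation}\label{eq:rel}
x^nQ(S)\in\F+\F x+\dots+\F x^{n-1},
\end{equation}
where the right side is $\{0\}$ for $n=0$. Then $Q$ is constant. Consequently, $S$ lies on no quadric, and $x$ has degree at least $n+1$ over $\F$.
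\end{lemma}

\begin{IEEEproof}
Write $x^nQ(S)=\sum_{j<n}x^jA_j(s)/B(s)$ with polynomials $A_j,B$ and $B(s(t))\not\equiv0$. Extend \eqref{eq:exact} to complex-valued maps by linearity. For $\varepsilon>0$, the smooth map
\[
\sum_{j<n}\theta_1^j\,\frac{A_j(\theta')\overline{B(\theta')}}{|B(\theta')|^2+\varepsilon}
\]
has $G=0$. Hence every entry $D$ of $N$ or $P$ satisfies
\[
\Big\langle D\,x^nQ(S)\,\frac{|B(s)|^2}{|B(s)|^2+\varepsilon}\Big\rangle=0 .
\]
The function $B(s(t))$ has finitely many zeros in a period, so dominated convergence gives $\av{D\,x^nQ(S)}=0$. By \eqref{eq:exact}, the quadratic $\partial_1^n(\theta_1^nQ)$ is constant. The operator $Q\mapsto\partial_1^n(\theta_1^nQ)$ multiplies each monomial by a positive number, so $Q$ is constant.

If $Q(S)=0$, then \eqref{eq:rel} holds, so $Q$ is constant and therefore zero. If $x$ had degree at most $n$ over $\F$, then \eqref{eq:rel} would hold with $Q=\theta_2$.
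\end{IEEEproof}

\begin{lemma}\label{lem:count}
Suppose that $\F\neq\C$. Let $w\ge0$ be an integer and $e=\lfloor2w/k\rfloor$. Then $\F\cap\Lau_w$ has dimension at most $e+1$, and the products of pairs of its elements span a space of dimension at most $2e+1$.
\end{lemma}

\begin{IEEEproof}
By L\"uroth's theorem, $\F=\C(u)$ for a rational function $u(z)$ of degree $k$. Consider the finite-dimensional space of rational functions $R$ with $R\circ u\in\Lau_w$. A generic member $R_0$ has, at every point of the Riemann sphere, the largest pole order that occurs in this space. Since $k\deg R_0=\deg(R_0\circ u)\le2w$, one has $\deg R_0\le e$. The rational functions whose pole orders are at most $j$ times those of $R_0$ form a space of dimension $j\deg R_0+1$. Take $j=1$ and $j=2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $S$ be $n$-exact. By Lemma~\ref{lem:nec}, the map $Q\mapsto Q(S)\in\Lau_{2W}$ is injective on quadratics. Thus $\binom{p+2}2\le4W+1$, which gives the bounds for $W_0(p)$ and $W_1(2)$.

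The curve $s$ also lies on no quadric. Lemma~\ref{lem:count} gives $\binom{p+1}2\le2\lfloor2W/k\rfloor+1$, and so
\begin{equation}\label{eq:kd}
W\ge k\,d_{p-1}/2 .
\end{equation}
Lemma~\ref{lem:nec} gives $k\ge n+1$, which proves the left side of \eqref{eq:Wn}.

Now let $n=1$ and $p\ge3$. If $k\ge3$, then $W\ge\lceil3d_{p-1}/2\rceil\ge d_p$. For $p=3,4$, the last inequality follows from $(d_2,d_3,d_4)=(3,5,7)$. For $p\ge5$, it follows from $3(p-1)(p+2)\ge2p(p+3)$.

If $k=2$, then $\F$ is the fixed field of a M\"obius involution $\sigma$. The nonconstant real trigonometric polynomial $s_2$ has poles exactly at $0$ and $\infty$. Since $\sigma$ fixes $s_2$, it preserves this pair of points, and hence it preserves $\Lau_W$. Put $\tilde x=x\circ\sigma$, which differs from $x$ because $x\notin\F$. For a quadratic $Q$, define
\begin{equation}
\Phi(Q)=\frac{xQ(x,s)-\tilde xQ(\tilde x,s)}{x-\tilde x}.
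\end{equation}
This is a quadratic in $x,\tilde x,s$, and it is fixed by $\sigma$. It therefore lies in $\F\cap\Lau_{2W}$, whose dimension is at most $2W+1$ by Lemma~\ref{lem:count}. If $\Phi(Q)=0$, then $xQ(S)\in\F$, so $Q$ is constant and $Q=\Phi(Q)=0$. Hence $\binom{p+2}2\le2W+1$, that is, $W\ge d_p$.
\end{IEEEproof}

The next proof uses Castelnuovo's inequality \cite[Ch.~III, \S2]{ACGH}. Let an irreducible complex curve of degree $e$ in $\mathbb P^r$, $r\ge3$, lie in no hyperplane. Then the restrictions of quadratic forms to the curve span a space of dimension at least $r+1+\min\{e,2r-1\}$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:any}]
Suppose that there is no such $g$. Taking real and imaginary parts shows that there is no complex one either. Put $b=\binom{p+1}2$, so that the hypothesis reads $2W<b-1$. Let $V_j$ be the space of functions $q(s)$ with $q$ a complex polynomial of degree at most $j$. If $q$ is a quadratic and $xq(s)\in V_4$, then $q$ must be constant. Therefore
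\begin{equation}\label{eq:V}
\dim V_2=b,\qquad \dim(V_4+xV_2)\ge\dim V_4+b-1 .
\end{equation}

Let $w\le W$ be the bandwidth of $s$. Then $2W<b-1\le4w$, so $W<2w$ and $V_4+xV_2\subset\Lau_{4w}$. Since $b>2w+1$, Lemma~\ref{lem:count} forces $k=1$.

A basis of $V_2$ thus maps the Riemann sphere birationally onto a curve in $\mathbb P^{b-1}$ that lies in no hyperplane. Its degree is $4w$, because $V_2\subset\Lau_{2w}$ contains the constant $1$ and a function with poles of order $2w$ at both $0$ and $\infty$. As $4w\le2b-3$, Castelnuovo's inequality gives $\dim V_4\ge b+4w$. By \eqref{eq:V},
\[
2b-1+4w\le8w+1 .
\]
Thus $b-1\le2w\le2W$, a contradiction.
\end{IEEEproof}

\subsection{Construction of the signals}

The construction starts from a curve on no quadric. The following lemma is proved in Appendix~\ref{app:curves}.

\begin{lemma}\label{lem:curve}
Let $p\ge2$. If $d\ge d_p$, some real polynomial curve $f:\R\to\R^p$ of degree at most $d$ lies on no quadric. If $w$ is an integer with $2w\ge d_p$, some real trigonometric curve in $\R^p$ of bandwidth at most $w$ lies on no quadric.
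\end{lemma}

\begin{lemma}\label{lem:dual}
Let $\gamma_l$ be finitely many maps of the form $t\mapsto\tau_l\pm t$, and let $b_l$ be real trigonometric polynomials, possibly vector-valued. Suppose that
\begin{equation}\label{eq:L}
\sum_l b_l(t)\,h\big(S(\gamma_lt)\big)=(LG)(t),\qquad h\in\mathcal Q_n,
\end{equation}
where $L$ is an injective linear map from quadratics to trigonometric polynomials. Then $S$ is $n$-exact, with trigonometric polynomials as demodulators.
\end{lemma}

\begin{IEEEproof}
The images under $L$ of the monomials $\theta^\alpha$ are linearly independent. Let $\psi_\alpha$ be the dual basis of their span for the mean inner product. The coefficient of $\theta^\alpha$ in $G$ equals $\av{\psi_\alpha^\top LG}$. A change of variable in each term of \eqref{eq:L} turns this into $\av{D_\alpha h(S)}$, where $D_\alpha=\sum_l(\psi_\alpha^\top b_l)\circ\gamma_l^{-1}$. The entries of $H(0)$ and $T(0)$ are fixed multiples of these coefficients.
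\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $n=1$. Take $f$ from Lemma~\ref{lem:curve} with $d=d_p$, and put
\begin{equation}\label{eq:design}
S(t)=f(\cos t)+\varepsilon\sin t\;e_1,
\end{equation}
where $e_1$ is the first coordinate vector. The bandwidth is at most $d_p$. The points $S(t)$ and $S(-t)$ differ only in their first coordinate. Integrating the quadratic $G$ between them gives
\begin{align}\label{eq:odd}
&h(S(t))-h(S(-t))\nonumber\\
&\quad=2\varepsilon\sin t\,\Big[G(f(\cos t))+\frac{\varepsilon^2\sin^2t}{6}\,\partial_1^2G\Big].
\end{align}
The map that sends $G$ to the bracket is injective at $\varepsilon=0$, and hence for small $\varepsilon>0$. Lemma~\ref{lem:dual} gives $W_1(p)\le d_p$. For $p=2$, signals of bandwidth two are given in \eqref{eq:eight} below.

For general $n$, take a trigonometric curve $c$ from Lemma~\ref{lem:curve} with $w=\lceil p(p+3)/8\rceil$, and put
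\[
S(t)=c\big((n+1)t\big)+\varepsilon\sin t\;e_1 .
\]
The bandwidth is at most $(n+1)w$. For $l=0,\dots,n$, let $t_l=t+2\pi l/(n+1)$ and $\xi_l=\sin t_l$. The $\xi_l$ are distinct functions, so $\Delta=\prod_{j\ne l}(\xi_l-\xi_j)$, taken over all ordered pairs, is a nonzero trigonometric polynomial. The Hermite--Genocchi formula for divided differences gives
\[
\sum_{l=0}^n\frac{\Delta\,h(S(t_l))}{\prod_{j:j\ne l}(\xi_l-\xi_j)}=\frac{\varepsilon^n}{n!}\,\Delta\,M_\varepsilon G .
\]
Here $(M_\varepsilon G)(t)$ is the mean of
\[
G\Big(c\big((n+1)t\big)+\varepsilon\sum_l\lambda_l\xi_l\,e_1\Big)
\]
over the simplex $\lambda_l\ge0$, $\sum_l\lambda_l=1$. The maps $M_\varepsilon$ act between fixed finite-dimensional spaces and depend continuously on $\varepsilon$. Since $M_0$ is injective, Lemma~\ref{lem:dual} applies for small $\varepsilon>0$. This proves the right side of \eqref{eq:Wn}, including the case $n=0$.
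\end{IEEEproof}

\section{Second-Order Newton-Based ES With Exact Signals}\label{sec:loop}

From here on, $n=1$ and exact means $1$-exact. The slope need not be quadratic in this section.

\begin{assumption}\label{as:1}
The map $h$ is of class $\mathcal C^4$, and there is a point $\theta^*$ with $H(\theta^*)=0$ and $T(\theta^*)<0$.
\end{assumption}

Let $(S,N,P)$ satisfy \eqref{eq:exact} with continuous $N$ and $P$. With $y=h(\hat\theta+aS(t))$, the SONES loop of \cite{GO} becomes
\begin{equation}\label{eq:loop}
\frac{\dif}{\dif t}
\begin{bmatrix}\hat\theta\\ \hat H\\ \hat T\\ \Lambda\\ \eta\end{bmatrix}
=\delta\begin{bmatrix}
-K\Lambda\hat H\\
\omega_l\big(a^{-2}(y-\eta)N(t)-\hat H\big)\\
\omega_l\big(a^{-3}(y-\eta)P(t)-\hat T\big)\\
\omega_r(\Lambda-\Lambda\hat T\Lambda)\\
\omega_h(y-\eta)
\end{bmatrix}.
\end{equation}
The gains $\omega_l,\omega_r,\omega_h$ and the entries of $K=\mathrm{diag}(K_1,\dots,K_p)$ are positive.

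\begin{theorem}\label{thm:loop}
Under Assumption~\ref{as:1}, there are $\bar a>0$ and $C\ge0$, depending only on $G$, $\theta^*$, the signals and the gains, with the following property. For each $a\in(0,\bar a)$ and all sufficiently small $\delta>0$, system \eqref{eq:loop} has a locally exponentially stable $2\pi$-periodic solution with
\begin{equation}
|\hat\theta(t)-\theta^*|\le Ca^2+O(\delta).
\end{equation}
If $G$ is quadratic, one may take $\bar a=\infty$ and $C=0$. The bound on $\delta$ and the constant in $O(\delta)$ may depend on $h$ and $a$.
\end{theorem}

\begin{IEEEproof}
The stability argument follows \cite{GKN,GO}, and the point to check is the dependence of the constants. By \eqref{eq:exact} and uniform approximation, $N$ and $P$ annihilate every continuous function of $s(t)$. One may therefore drop $\eta$ and subtract $h(\theta_1,\theta'+as)$ from $y$ when averaging. The averaged estimates at $\hat\theta=\theta$ are
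\[
H_a(\theta)=a^{-1}\av{NJ},\qquad T_a(\theta)=a^{-2}\av{PJ},
\]
where
\[
J(t)=\int_0^{x(t)}G\big(\theta_1+ar,\theta'+as(t)\big)\,\dif r .
\]
They depend on $h$ only through $G$, and they equal $H$ and $T$ when $G$ is quadratic. Expanding $G$ to second order and each $\partial_jG$ to first order gives
\[
H_a=H+O(a^2),\quad T_a=T+O(a),\quad \nabla H_a=T+O(a),
\]
uniformly near $\theta^*$. For small $a$, the map $\theta\mapsto\theta-T(\theta^*)^{-1}H_a(\theta)$ is then a contraction of a small ball around $\theta^*$ into itself. Hence $H_a$ has a zero $\theta_a$ with $|\theta_a-\theta^*|\le Ca^2$.

The averaged system has an equilibrium with $\hat\theta=\theta_a$, $\hat H=0$, $\hat T=\Lambda^{-1}=T_a(\theta_a)$ and $\eta=\av{h(\theta_a+aS)}$. Its Jacobian, divided by $\delta$, is block triangular. The diagonal blocks are $-\omega_lI$, $-\omega_rI$, $-\omega_h$, and a block for $(\hat\theta,\hat H)$ with characteristic polynomial
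\begin{equation}\label{eq:char}
\det\big((\lambda^2+\omega_l\lambda)I+\omega_lKT_a^{-1}\nabla H_a\big).
\end{equation}
As $a\to0$, this tends to the Hurwitz polynomial $\prod_i(\lambda^2+\omega_l\lambda+\omega_lK_i)$, which determines $\bar a$. For quadratic $G$, the two polynomials coincide and $\theta_a=\theta^*$ for every $a$.

By the averaging theorem \cite[Thm.~10.4]{Khalil}, an exponentially stable equilibrium of the averaged system yields, for small $\delta$, an exponentially stable periodic solution within $O(\delta)$ of it.
\end{IEEEproof}

\section{Illustrative Examples}\label{sec:ex}

All quantities in this section are computed in closed form. With $u=\theta_1-1$ and $v=\theta_2-2$, the map simulated in \cite{GO} is
\[
h=1+u-v+\tfrac32v^2-\tfrac16\big(2u^3+3u^2v+12uv^2+v^3\big).
\]
Its slope is $G=1-u^2-uv-2v^2$. After scaling time, the dither used there is $0.1(\sin5t,\sin3t)$. The demodulators are at the harmonics $10$ and $8$ for $H$, and $15$, $13$ and $11$ for $T$.

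Add $\varphi=-200v^5$ to the map. The slope and the inflection point do not change. The added output contains only multiples of the third harmonic, so the only demodulator that responds is $-48\cdot10^3\sin15t$. The coefficient of $\sin15t$ in $\sin^53t$ is $1/16$, so the estimate of $T_{11}$ increases by $48\cdot10^3\cdot200\cdot10^{-5}/32=3$. The averaged estimate of $H$ remains correct, while
\[
T=\begin{bmatrix}-2&-1\\-1&-4\end{bmatrix}\quad\text{is estimated as}\quad T_a=\begin{bmatrix}1&-1\\-1&-4\end{bmatrix}.
\]
Since $\det T=7$ and $\det T_a=-5$, the polynomial \eqref{eq:char} is negative at $\lambda=0$ and has a positive root. The averaged equilibrium with $\hat\theta=\theta^*$ and $\Lambda=T_a^{-1}$ is unstable for all positive gains. This is consistent with small-amplitude stability, but it shows that the admissible amplitude depends on $\varphi$. By Theorem~\ref{thm:tones} in Appendix~\ref{app:tones}, no choice of demodulators makes this dither exact.

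The defect is removed, and the bandwidth is lowered from five to two, by
\begin{equation}\label{eq:eight}
\begin{gathered}
S=\begin{bmatrix}\sin t\\ \sin2t\end{bmatrix},\qquad N=-\begin{bmatrix}8\cos2t\\4\cos3t\end{bmatrix},\\
P=-16\begin{bmatrix}3\sin3t+3\sin5t&\sin4t\\ \sin4t&\sin5t\end{bmatrix}.
\end{gathered}
\end{equation}
To verify \eqref{eq:exact}, note that a function of $s=\sin2t$ contains only the terms $\cos4jt$ and $\sin(4j+2)t$, which $N$ and $P$ reject. They also reject $x=\sin t$. The remaining monomials are
\begin{align*}
x^2&=\tfrac12(1-\cos2t),\\
xs&=\tfrac12(\cos t-\cos3t),\\
x^3&=\tfrac14(3\sin t-\sin3t),\\
x^2s&=\tfrac14(2\sin2t-\sin4t),\\
xs^2&=\tfrac14(2\sin t+\sin3t-\sin5t).
\end{align*}
Their means against $N_1,N_2,P_{11},P_{12},P_{22}$ form the matrix $\mathrm{diag}(2,1,6,2,2)$, as required. By Theorem~\ref{thm:loop}, the loop with the modified map is now locally stable at every amplitude, for small enough $\delta$.

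For $p=3$, take $f(u)=(u,\,u^4+u^2,\,u^5)$. The quadratic monomials that do not involve $f_2$ give $1,u,u^2,u^5,u^6,u^{10}$. Modulo these, the other four give $u^4$, $u^3$, $u^9+u^7$ and $u^8+u^4$, so all ten are independent. With $\varepsilon=1$, the correction in \eqref{eq:odd} only replaces $f_1^2=u^2$ by $(1+2u^2)/3$. Hence
\[
S(t)=\big(\cos t+\sin t,\ \cos^4t+\cos^2t,\ \cos^5t\big)
\]
is exact and has the optimal bandwidth five. For $p=20$ and $p=50$, the optimal bandwidths are $115$ and $663$, whereas the conditions of \cite{GO} require at least $380$ and $6534$.

\section{Conclusions}\label{sec:con}

A directional inflection point is determined by the slope alone, and the averaged estimator can be given the same property. For quadratic slopes and $p\ge3$, exact linear demodulation needs bandwidth $\lceil p(p+3)/4\rceil$ and no more. Up to rounding, this is twice the bandwidth needed by first-order Newton-based ES on quadratic maps. The factor arises because the dither in the remaining inputs must be traversed at least twice.

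Two questions are not settled here. If exactness is required only on cubic maps, the dither must still lie on no quadric, so the least bandwidth lies between $p(p+3)/8$ and $\lceil p(p+3)/4\rceil$. Its value is not determined. Also, no bound is claimed on the noise amplification of the designs of minimum bandwidth. The sinusoidal design of Proposition~\ref{prop:retune} keeps the demodulator formulas of \cite{GO}, at the price of a constant factor in bandwidth.

\appendices

\section{Conditions on Sinusoidal Probing Frequencies}\label{app:tones}

Let $S_j=a_j\sin\omega_jt$, where $a_j\ne0$ and $\omega_1,\dots,\omega_p$ are positive integers with greatest common divisor one. Put $q=\gcd(\omega_2,\dots,\omega_p)$ and
\[
\kappa=\begin{cases}2q,&\text{if $q+\omega_1$ and all $\omega_j/q$, $j\ge2$, are odd},\\ q,&\text{otherwise.}\end{cases}
\]
The \emph{sum--difference graph} has the nonnegative integers as vertices. It has one edge joining $|\omega_i-\omega_j|$ to $\omega_i+\omega_j$ for each pair $2\le i\le j\le p$. Two parallel edges count as a cycle.

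\begin{theorem}\label{thm:tones}
This dither is exact if and only if $\kappa\ge4$ and the sum--difference graph has no cycle.
\end{theorem}

\begin{IEEEproof}
Rescale the inputs so that $a_j=1$. Up to a common factor, the products
\[
s_is_j=\tfrac12\big(\cos(\omega_i-\omega_j)t-\cos(\omega_i+\omega_j)t\big)
\]
are the oriented incidence vectors of the edges. They are independent exactly when there is no cycle. In that case the frequencies $\omega_j$, $j\ge2$, are distinct, so the odd functions $s_j$ are independent. The products are even and vanish at $t=0$. Hence $s$ lies on no quadric if and only if there is no cycle.

Let $\Gamma$ be the group of rotations and reflections of $\R/2\pi\mathbb Z$ that leave $s$ unchanged. The function $s_2$ has degree $2\omega_2$ in $z$ and is fixed by $2\omega_2$ rotations and reflections. These form the Galois group of $\C(z)$ over $\C(s_2)$, so $\F$ is the fixed field of $\Gamma$.

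The rotations in $\Gamma$ are $t\mapsto t+2\pi l/q$. A reflection $t\mapsto\tau-t$ belongs to $\Gamma$ exactly when $\omega_j\tau\equiv\pi\pmod{2\pi}$ for all $j\ge2$. This holds if and only if all $\omega_j/q$ are odd and $\tau=\pi(2l+1)/q$.

Since $\gcd(\omega_1,q)=1$, the rotations shift the phase of $x$ by all multiples of $2\pi/q$. The reflections, when present, shift it by $\pi(q-(2l+1)\omega_1)/q$. These phases are new exactly when $q+\omega_1$ is odd. The orbit of $x$ therefore consists of the $\kappa$ functions $\sin(\omega_1t+2\pi l/\kappa)$.

If $\kappa\le2$, then $x\cdot x\in\F$. If $\kappa=3$, then $x(3-4x^2)=\sin3\omega_1t\in\F$. Lemma~\ref{lem:nec} now shows that both conditions of the theorem are necessary.

Conversely, suppose that they hold. Choose $\gamma_0,\dots,\gamma_3\in\Gamma$ for which the functions $x_l=x\circ\gamma_l$ are distinct. A map in $\mathcal Q_1$ has the form $h=\sum_{j=0}^3\theta_1^jh_j(\theta')$, where $h_1,h_2,h_3$ are quadratics and $G=h_1+2\theta_1h_2+3\theta_1^2h_3$. Then
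\[
h\big(S(\gamma_lt)\big)=\sum_{j=0}^3x_l^j\,h_j(s),\qquad l=0,\dots,3 .
\]
The Vandermonde determinant $\Delta$ of this system is a nonzero trigonometric polynomial. Cramer's rule gives \eqref{eq:L} with $LG=\Delta\,(h_1(s),h_2(s),h_3(s))^\top$. This map is injective because $s$ lies on no quadric, and Lemma~\ref{lem:dual} completes the proof.
\end{IEEEproof}

A set of integers $\nu_j$ is a \emph{Sidon set} if the sums $\nu_i+\nu_j$, $i\le j$, are distinct. Its sum--difference graph has no cycle, because the largest vertex of a cycle would be the sum for two edges. By Singer's construction \cite{Singer} and the prime number theorem, there are Sidon sets with $p$ elements in $[0,\ell]$, where $\ell=(1+o(1))p^2$. Thus $\omega_1=1$ and $\omega_j=4\nu_j$, with a positive Sidon set, give an exact sinusoidal dither with $W\le(4+o(1))p^2$.

A slightly larger choice allows the demodulators of \cite{GO} to be used unchanged. For unit amplitudes and distinct $i,j\ge2$, these are
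\begin{align*}
N_1&=-8\cos2\omega_1t,\\
N_j&=-4\cos(\omega_1+\omega_j)t,\\
P_{11}&=-48\sin3\omega_1t,\\
P_{1j}&=-16\sin(2\omega_1+\omega_j)t,\\
P_{jj}&=-16\sin(\omega_1+2\omega_j)t,\\
P_{ij}&=-8\sin(\omega_1+\omega_i+\omega_j)t .
\end{align*}

\begin{proposition}\label{prop:retune}
Let $\nu_2,\dots,\nu_p$ form a Sidon set of positive integers in which no two elements differ by one and $\max\nu_j<3\min\nu_j$. With $\omega_1=1$ and $\omega_j=4\nu_j$, the demodulators above satisfy \eqref{eq:exact}. Such frequencies exist with $W\le(6+o(1))p^2$.
\end{proposition}

\begin{IEEEproof}
A function of $s$ contains only harmonics divisible by four, and no demodulator is at such a harmonic. Apart from those harmonics, $x^2$ and $xs_j$ contain cosines at $2$ and $4\nu_j\pm1$, respectively. The monomials $x$ and $x^3$ contain sines only at $1$ and $3$. The monomial $x^2s_j$ contains sines at $4\nu_j\pm2$, and $xs_is_j$ contains sines at $|4(\nu_i\pm\nu_j)\pm1|$.

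Compare residues modulo four. A demodulator can respond to a monomial other than its own only if two elements differ by one, two sums coincide, or a sum equals a difference. All three cases are excluded. The highest harmonic of each monomial has coefficient $-1/2$ in degree two and $-1/4$ in degree three, which gives the normalization in \eqref{eq:exact}.

For existence, start from a Sidon set with $p$ elements in $[0,\ell]$. At most one pair differs by one. Delete one element, from that pair if there is one, and add $\lfloor\ell/2\rfloor+1$ to the others. The hypotheses then hold, and $W\le6\ell+4$.
\end{IEEEproof}

\section{Curves That Lie on No Quadric}\label{app:curves}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:curve}]
Let $X$ be the space of $p$-tuples of complex polynomials of degree at most $d$. Its dimension is $M=p(d+1)$. Since $p(p+3)/4>2p-2$, one has $d\ge2p-1$, so at least $p$ integers lie in $(d/2,d]$. Let $X_0$ be the set of $f\in X$ for which every nontrivial linear combination of the components has degree greater than $d/2$. This set is nonempty and Zariski open.

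Let $Q$ be a nonzero complex quadratic, and let $Q_2$ be its homogeneous part of degree two. If $Q_2=0$, then $Q(f)\ne0$ for $f\in X_0$. If $Q_2$ has rank one or two, it is a product of two nonzero linear forms. For $f\in X_0$, the degree of $Q_2(f)$ then exceeds $d$, and again $Q(f)\ne0$.

Suppose that $Q_2$ has rank at least three, and put $Z_Q=\{f\in X:Q(f)=0\}$. Choose linear coordinates in which
\[
Q_2(y_1,y_2,y_3,0,\dots,0)=y_1y_2-y_3^2 .
\]
The cone of triples with $f_1f_2=f_3^2$ has dimension at most $d+2$. Indeed, a nonzero $f_3$ determines $f_1$ up to a scalar and finitely many choices of roots, and $f_2$ is then fixed. If $f_3=0$, then $f_1=0$ or $f_2=0$.

Intersect the closure of $Z_Q$ in $\mathbb P^M$ with the hyperplane at infinity and the subspace $f_4=\dots=f_p=0$. These are $1+(p-3)(d+1)$ linear conditions. The intersection lies in the projectivization of the cone, so its dimension is at most $d+1$. Each hyperplane lowers the dimension of a projective variety by at most one. Therefore
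\[
\dim Z_Q\le d+2+(p-3)(d+1)=M-2d-1 .
\]

Quadratics up to scale form a space of dimension $p(p+3)/2\le2d$. The union of the sets $Z_Q$ with $Q_2$ of rank at least three thus has dimension at most $M-1$, and it cannot contain $X_0$. Hence some $f\in X_0$ lies on no quadric.

For this $f$, a maximal minor of the linear map $Q\mapsto Q(f)$ is nonzero. That minor is a polynomial in the coefficients of $f$, so it is also nonzero at some real $f$. This proves the first statement.

For the second statement, take such a real $f$ with $d=2w$, and put $f_0(u)=(1+\varepsilon^2u^2)^w$. The products $f_if_j$, $0\le i\le j\le p$, are independent at $\varepsilon=0$, and hence for some $\varepsilon>0$. Substitute $\varepsilon u=\tan(t/2)$. Each $f_j/f_0$ becomes a form of degree $2w$ in $\cos(t/2)$ and $\sin(t/2)$, which is a real trigonometric polynomial of bandwidth at most $w$. The resulting curve lies on no quadric.
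\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{ALT} A.~Akhavan, S.~Louati, and A.~B. Tsybakov, ``Gradient-free stochastic optimization of derivatives under strong convexity,'' arXiv:2607.07249, 2026.

\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris, \emph{Geometry of Algebraic Curves}, vol.~I. Springer, 1985.

\bibitem{Babcock} W.~C. Babcock, ``Intermodulation interference in radio systems,'' \emph{Bell Syst. Tech. J.}, vol.~32, 1953.

\bibitem{BE} E.~Ballico and Ph.~Ellia, ``The maximal rank conjecture for non-special curves in $\mathbb P^n$,'' \emph{Math. Z.}, vol.~196, 1987.

\bibitem{GKN} A.~Ghaffari, M.~Krsti\'c, and D.~Ne\v{s}i\'c, ``Multivariable Newton-based extremum seeking,'' \emph{Automatica}, vol.~48, 2012.

\bibitem{GO} A.~Ghaffari and T.~R. Oliveira, ``Second-order Newton-based extremum seeking for multivariable static maps,'' arXiv:2404.01103, 2024.

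\bibitem{Hirschowitz} A.~Hirschowitz, ``Sur la postulation g\'en\'erique des courbes rationnelles,'' \emph{Acta Math.}, vol.~146, 1981.

\bibitem{JMWN} D.~James-Kavanaugh, P.~McNamee, Q.~Wang, and Z.~Nili Ahmadabadi, ``Servos for local map exploration onboard nonholonomic vehicles for extremum seeking,'' arXiv:2509.16365, 2025.

\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{KW} M.~Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, 2000.

\bibitem{Larson} E.~Larson, ``The maximal rank conjecture,'' arXiv:1711.04906, 2017.

\bibitem{Leblanc} M.~Leblanc, ``Sur l'\'electrification des chemins de fer au moyen de courants alternatifs de fr\'equence \'elev\'ee,'' \emph{Revue G\'en\'erale de l'\'Electricit\'e}, 1922.

\bibitem{MK} G.~Mills and M.~Krsti\'c, ``Maximizing map sensitivity and higher derivatives via extremum seeking,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

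\bibitem{PS} R.~Pintelon and J.~Schoukens, \emph{System Identification: A Frequency Domain Approach}, 2nd~ed. Wiley--IEEE Press, 2012.

\bibitem{Singer} J.~Singer, ``A theorem in finite projective geometry and some applications to number theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~43, 1938.

\end{thebibliography}

\end{document}
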